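# Regularized Solutions with Nonquadratic Penalties as Truncated Stationary Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fleming and Santos showed that the solution of a linear least-squares problem with a quadratic penalty is the $k$th iterate of a convergent stationary preconditioned iteration. We prove this identity for nonquadratic penalties, using a continuous nonlinear preconditioner that depends neither on the data nor on the starting point. The penalty is assumed to be strictly convex, differentiable at its minimizer, and either superlinear or Lipschitz. If the matrix has a null space, a local angle condition is added. None of these four hypotheses can be deleted. For iterations with a bijective step we obtain a necessary and sufficient condition. For smooth superlinear penalties with positive definite Hessian there is a smooth preconditioner, unique under a spectral normalization.

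## 1. INTRODUCTION

A discretized linear inverse problem leads to a system $Ax=b$ whose real $m\times n$ matrix is badly conditioned and often rank-deficient. One way to stabilize it is to solve

$$\text{minimize}\quad \tfrac12\|Ax-b\|_P^2+J(x-a). \tag{1.1}$$

Here $P$ is symmetric positive definite, $\|z\|_P^2=z^tP^{-1}z$, the vector $a$ is a prior estimate, and $J$ is a convex penalty. Tikhonov's method corresponds to $J(u)=\frac12u^tQ^{-1}u$ with $Q$ symmetric positive definite. Other common choices are $\ell^p$ penalties and smoothed total variation.

A second way is to stop an iteration for the normal equations early. We consider the stationary methods

$$x^{j+1}=x^j+M\big(A^tP^{-1}(b-Ax^j)\big),\qquad x^0=a, \tag{1.2}$$

where $M$ maps the range $\mathcal R(A^t)$ into $\mathbb R^n$. A linear $M$ gives a preconditioned Landweber method. Nonlinear preconditioners of this form, with $M$ the gradient of a convex function, are studied in [11].

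Fleming [6] related the two approaches for matrices of full rank, and Santos [14] removed the rank assumption. By Theorem 3.1 of [14], for every quadratic penalty and every $k$ there is a matrix $M$ such that (1.2) converges and $x^k$ solves (1.1) for all $a$ and $b$. Later exact results treat gradient flow [1] and arbitrary step-size schedules [15], again with quadratic penalties.

For nonquadratic penalties, the closest exact results we know are those of [3, 4]. They identify the variational solution with a gradient flow for one-homogeneous penalties, when $A=I$ and under structural conditions such as the flow generating nonlinear eigenvectors. For general $A$ and convex $J$, iterative methods have been shown to satisfy stability estimates comparable to those of variational regularization [12], which is a different matter from equality of the solutions.

We extend Theorem 3.1 of [14] to a large class of strictly convex penalties and to matrices of any rank (Theorem 3.1). We then characterize the penalties that can be obtained from a convergent method with continuous $M$ and bijective step (Theorem 3.2). In the smooth, nondegenerate, superlinear case we find a canonical $M$ whose derivative at the origin is the matrix of Santos (Theorem 3.3).

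The diagonalization used in [14] is no longer available, and two problems take its place. One is to extract a $k$th root, under composition, of a proximal map. The other is to lift that root from residuals to solutions, whose null-space components depend nonlinearly on the data.

As in [14], $M$ depends on $A$, $P$, $J$ and $k$, and we claim no computational advantage. In general $M$ cannot be taken monotone (Example 5). We do not extend the opposite implication of [14], from iterations to penalties. It meets a different obstacle, since iterates of gradient maps need not be gradients [5].

Section 2 carries out the reduction and constructs the roots. Section 3 contains the main theorems and the examples.

## 2. PRELIMINARY RESULTS

Throughout, $A$ has rank $d\ge1$ and $\|\cdot\|$ is the Euclidean norm. A *penalty* is a closed convex function $J:\mathbb R^n\to[0,\infty]$ that vanishes exactly at $0$. We use the following terms for the method (1.2).

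- It *represents $J$ at step $k$* if, for all $a$ and $b$, $x^k$ is the unique solution of (1.1).
- It is *convergent* if $x^j$ tends to a solution of $A^tP^{-1}(b-Ax)=0$, uniformly for $(a,b)$ in bounded sets.
- It is *reversible* if, for every $b$, the step $x^j\mapsto x^{j+1}$ is a bijection of $\mathbb R^n$.

The method constructed in [14] has all three properties.

We need some standard facts about the conjugate $J^*$ of a penalty [13, §§13, 14, 23, 25, 26]. We have $J^*\ge0$, $\{J^*=0\}=\partial J(0)$, and $0\in\operatorname{int}\operatorname{dom}J^*$. The function $J^*$ is finite if and only if $J$ is *superlinear*, that is, $J(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Its domain is bounded if and only if $J$ is finite and Lipschitz.

The penalty is *essentially strictly convex* if it is strictly convex on each convex subset of $\operatorname{dom}\partial J$. For finite $J$ this is ordinary strict convexity. It holds if and only if $J^*$ is *essentially smooth*, meaning that $\partial J^*$ is a singleton on $\operatorname{int}\operatorname{dom}J^*$ and empty elsewhere. The gradient of $J^*$ is then continuous on that open set.

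Factor $A^tP^{-1}A=K^tK$, where $K$ is $d\times n$ of rank $d$. Define the reduced residuals $r^j\in\mathbb R^d$ by

$$K^tr^j=A^tP^{-1}(b-Ax^j).$$

The vector $r=r^0$ is a surjective linear function of $(a,b)$. With $u=x-a$, problem (1.1) becomes

$$\text{minimize}\quad \tfrac12\|r-Ku\|^2+J(u). \tag{2.1}$$

Put

$$h(z)=J^*(K^tz),\qquad T=(I+\partial h)^{-1}.$$

Thus $T$ is the proximal map of $h$. It is nonexpansive and fixes $0$.

**LEMMA 2.1.** *Let $J$ be a penalty.*

(i) *Problem (2.1) has a solution, and every solution $u$ satisfies*

$$r-Ku=Tr,\qquad K^tTr\in\partial J(u). \tag{2.2}$$

(ii) *If the solution is unique for each $r$, it is a continuous function $X(r)$ with $X(0)=0$. If $J$ is essentially strictly convex, the solution is unique and $h$ is essentially smooth.*

(iii) *If $h$ vanishes only at $0$, then $T^j\to0$ uniformly on bounded sets.*

*Proof.* (i) A solution exists because the sublevel sets of $J$ are compact. With $z=r-Ku$, optimality means $K^tz\in\partial J(u)$, or equivalently $u\in\partial J^*(K^tz)$. Since $0\in\operatorname{int}\operatorname{dom}J^*$, the chain rule gives $\partial h(z)=K\partial J^*(K^tz)$. Hence $r-z\in\partial h(z)$, that is, $z=Tr$.

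(ii) We have $J(X(r))\le\frac12\|r\|^2$, so $X$ is locally bounded and $X(0)=0$. Its graph is closed by the optimality condition, so $X$ is continuous. If $J^*$ is essentially smooth, (2.2) forces $u=\nabla J^*(K^tTr)$. The chain rule then shows that $\partial h$ is at most single-valued, so $h$ is essentially smooth [13, Theorem 26.1].

(iii) For $z=Tr$ we have $\langle z,r-z\rangle\ge h(z)$, and so $\|r\|^2\ge\|z\|^2+2h(z)$. Hence $\|T^jr\|$ is nonincreasing and $h(T^jr)\to0$. By lower semicontinuity, the only cluster point of $T^jr$ is $0$. Dini's theorem gives uniformity. ∎

We turn to the iteration. Set $\mu(r)=M(K^tr)$ and $S(r)=r-K\mu(r)$. Choosing $M$ is the same as choosing $\mu:\mathbb R^d\to\mathbb R^n$, and

$$r^j=S^jr,\qquad x^j=a+\sum_{i=0}^{j-1}\mu(S^ir). \tag{2.3}$$

When $X$ is defined, we also consider the series

$$V(r)=\sum_{j=0}^\infty X(T^jr). \tag{2.4}$$

**LEMMA 2.2.** *Let $J$ be a penalty and $k\ge1$.*

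(i) *The method (1.2) is reversible if and only if $S$ is bijective.*

(ii) *If the method represents $J$ at step $k$, then $S^k=T$. If it is also convergent, then $h$ vanishes only at $0$, the series (2.4) converges uniformly on bounded sets, and*

$$\mu=V-V\circ S. \tag{2.5}$$

(iii) *Conversely, suppose that (2.1) always has a unique solution, that $h$ vanishes only at $0$, and that (2.4) converges uniformly on bounded sets. Let $S$ be any continuous map with $S^k=T$. Then (2.5) defines a convergent method, with continuous $M$ and residual map $S$, that represents $J$ at step $k$.*

*Proof.* (i) The step commutes with translations by elements of the null space $\mathcal N(K)$. The map it induces on $\mathbb R^n/\mathcal N(K)$, in residual coordinates, is $S$. A map commuting with these translations is bijective exactly when the induced map is.

(ii) By (2.3), $X(r)=\sum_{i<k}\mu(S^ir)$. Multiplying by $K$ and using (2.2) gives $r-Tr=r-S^kr$. It follows that

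$$x^{jk}=a+\sum_{i<j}X(T^ir).$$

For a convergent method, (2.4) therefore converges uniformly on bounded sets, and $V(r)=\sum_{i\ge0}\mu(S^ir)$. This implies (2.5). Convergence also gives $T^jr\to0$ for every $r$. Since $T$ fixes every zero of $h$, the only zero is $0$.

(iii) The map $V$ is continuous, $V(0)=0$, and $V-V\circ T=X$. By (2.2) and Lemma 2.1(iii),

$$KV(r)=\sum_{j\ge0}(T^jr-T^{j+1}r)=r.$$

Thus (2.5) gives $r-K\mu(r)=Sr$, and (2.3) telescopes to

$$x^j=a+V(r)-V(S^jr).$$

For $j=k$ this is $a+X(r)$. Finally, for $0\le i<k$ we have $S^{jk+i}=T^jS^i\to0$ uniformly on bounded sets. Hence $x^j$ converges in the required sense to $a+V(r)$, whose reduced residual is zero. ∎

We now construct the roots. Defining a conjugacy on a fundamental domain and spreading it along orbits is a classical device [9]. For surjective $T$, the next theorem is also close to the topological characterizations of dilations (see [7]). Here the proximal paths $t\mapsto(I+t\partial h)^{-1}w$ supply explicit coordinates on a fundamental domain. They do so in every dimension, and also when $T$ has bounded range.

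**THEOREM 2.3.** *Suppose that $h$ is essentially smooth and vanishes only at $0$, and that $U=\operatorname{int}\operatorname{dom}h$ is either $\mathbb R^d$ or bounded. Let $\Omega=\mathbb R^d$ in the first case and $\Omega=2U$ in the second. Then there is a homeomorphism $\Phi:\Omega\to\mathbb R^d$ such that*

$$T\Phi(y)=\Phi(y/2).$$

*Consequently $S(r)=\Phi(2^{-1/k}\Phi^{-1}(r))$ is a continuous solution of $S^k=T$. It is bijective if $U=\mathbb R^d$.*

*Proof.* For $t>0$ let $T_t=(I+t\partial h)^{-1}$. Then

$$z=T_tw\iff z\in U\ \text{ and }\ w=z+t\nabla h(z). \tag{2.6}$$

In particular, $T$ is a homeomorphism of $\mathbb R^d$ onto $U$. Moreover $0\in U$, $\nabla h(0)=0$, and

$$\langle z,\nabla h(z)\rangle\ge h(z)>0\qquad\text{for } z\in U\setminus\{0\}.$$

Let $C$ be the open unit ball in the first case, and let $C=U$ in the second. In both cases $C$ is a bounded open convex neighborhood of $0$ contained in $U$, and (2.6) gives $T_t(\overline C)\subset C$.

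For $w\in\partial C$ define $\gamma(w,0)=w$ and $\gamma(w,t)=T_tw$ for $0<t\le1$. Each $T_t$ is nonexpansive, $T_tw$ is continuous in $t>0$, and $T_tw\to w$ as $t\downarrow0$ for $w\in\overline U$ [2, Chapter 23]. Hence $\gamma$ is continuous on $\partial C\times[0,1]$.

For $z\in C\setminus\{0\}$, the ray $z+t\nabla h(z)$, $t\ge0$, meets $\partial C$ at exactly one time $\theta(z)>0$. It lies in $C$ before that time and outside $\overline C$ afterwards. By (2.6), there is exactly one pair $(w,t)\in\partial C\times(0,\infty)$ with $z=T_tw$, and its second entry is $\theta(z)$. Also, $z\in T(\overline C)$ if and only if $\theta(z)\ge1$. The point $0$ belongs to $T(\overline C)$ and is not of the form $T_tw$ with $w\in\partial C$. Therefore $\gamma$ gives bijections

$$\partial C\times(0,1)\to C\setminus T(\overline C),\qquad \partial C\times[0,1)\to\overline C\setminus T(\overline C). \tag{2.7}$$

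Let $s_0=-\infty$ in the first case and $s_0=-1$ in the second, and define

$$\Psi(w,s)=T^{\lfloor s\rfloor}\gamma(w,s-\lfloor s\rfloor),\qquad w\in\partial C,\quad s>s_0 .$$

In the second case the only negative power that occurs is $T^{-1}$, and it is applied to points of $U$. Since $\gamma(w,1)=T\gamma(w,0)$, the map $\Psi$ is continuous. It satisfies $\Psi(w,s+1)=T\Psi(w,s)$.

The sets $C_j=T^j(\overline C)$, for integers $j>s_0$, decrease and shrink to $\{0\}$ by Lemma 2.1(iii). By (2.7), $\Psi$ maps $\partial C\times[j,j+1)$ bijectively onto $C_j\setminus C_{j+1}$. In the first case the $C_j$ cover $\mathbb R^d$, because every orbit of $T$ enters $C$. In the second case $\Psi$ maps the remaining piece $\partial C\times(-1,0)$ bijectively onto

$$T^{-1}\big(U\setminus T(\overline C)\big)=\mathbb R^d\setminus C_0.$$

In both cases, then, $\Psi$ is a continuous bijection onto $\mathbb R^d\setminus\{0\}$.

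The map $(w,s)\mapsto2^{-s}w$ is a homeomorphism of $\partial C\times(s_0,\infty)$ onto $\Omega\setminus\{0\}$. Put $\Phi(2^{-s}w)=\Psi(w,s)$ and $\Phi(0)=0$. The map $\Phi$ is continuous at $0$ because $\Psi(w,s)\in C_{\lfloor s\rfloor}$. It is thus a continuous bijection from the open set $\Omega$ onto $\mathbb R^d$, and by invariance of domain it is a homeomorphism. The relation $T\Phi(y)=\Phi(y/2)$ follows from the one for $\Psi$. The assertions about $S$ follow because $2^{-1/k}\Omega\subset\Omega$. ∎

To obtain a smooth root we use the following theorem of Sternberg ([16]; see also [8, §6.6]). *If two local $C^\infty$ diffeomorphisms fix $0$ and have the same Taylor series there, and the eigenvalues of their linear part have modulus less than one, then they are conjugate by a local $C^\infty$ diffeomorphism fixing $0$.* The local existence part of the next lemma belongs to the known theory of embedding diffeomorphisms in flows [10]. We include a proof because we need a global root and its uniqueness.

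**LEMMA 2.4.** *Let $T$ be a $C^\infty$ diffeomorphism of $\mathbb R^d$ all of whose forward orbits tend to $0$. Suppose that $\Lambda=DT(0)$ is symmetric with eigenvalues in $(0,1)$. Then there is exactly one $C^\infty$ map $S$ with $S^k=T$ for which all eigenvalues of $DS(0)$ are real and positive. It satisfies $DS(0)=\Lambda^{1/k}$.*

*Proof.* Any root $S$ commutes with $T$, so it fixes $0$, the only fixed point of $T$. The matrix $Z=DS(0)$ satisfies $Z^k=\Lambda$ and preserves the eigenspaces of $\Lambda$. On each of them $Z^k$ is a positive multiple of the identity, so $Z$ is diagonalizable over $\mathbb C$. If its eigenvalues are positive, then $Z=\Lambda^{1/k}$.

Choose coordinates in which $Z=\operatorname{diag}(s_i)$. Consider a formal series $Z+S_2+S_3+\cdots$, with $S_N$ homogeneous of degree $N$. The part of degree $N$ of its $k$th iterate is

$$\sum_{j=0}^{k-1}Z^{k-1-j}\,S_N\circ Z^j$$

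plus terms involving only $Z,S_2,\dots,S_{N-1}$. The displayed operator multiplies the monomial $r^\beta e_i$ by $\sum_js_i^{k-1-j}(s^\beta)^j>0$. Hence there is exactly one formal root of $T$ with linear part $Z$.

By Borel's lemma this series is the Taylor series of a smooth map $\widetilde S$. Sternberg's theorem conjugates $\widetilde S^k$ to $T$. The same conjugacy takes $\widetilde S$ to a local root $S_0$ of $T$. The eigenvalues of $DS_0(0)$ are positive, so $DS_0(0)=Z$.

Since $\|Z\|<1$, there is an open ball $B$ about $0$ with $S_0(B)\subset B$ and $S_0^k=T$ on $B$. Define

$$Sr=T^{-j}S_0T^jr\qquad\text{whenever } j\ge0 \text{ and } T^jr\in B.$$

This does not depend on $j$, because $S_0$ and $T$ commute on $B$. It defines a smooth map with $S^k=T$.

Let $S'$ be another root as in the statement. Then $S-S'$ vanishes to infinite order at $0$. Shrink $B$ so that it is invariant under $S$ and $S'$, and so that $\|DT\|\le\lambda<1$ on it. Let $L$ be a Lipschitz constant of $T^{-1}$ on $B$. Both roots commute with $T$, so for $r\in B$ and every $N$,

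$$\|Sr-S'r\|\le L^j\|ST^jr-S'T^jr\|\le c_N(L\lambda^N)^j .$$

Choose $N$ with $L\lambda^N<1$ and let $j\to\infty$. Then $S=S'$ on $B$, and commutation with $T$ extends this to $\mathbb R^d$. ∎

## 3. EQUIVALENCE OF SOLUTIONS

Our main result uses the following hypotheses on a penalty $J$.

- **(H1)** $J$ is essentially strictly convex.
- **(H2)** $J$ is differentiable at $0$, that is, $\partial J(0)=\{0\}$.
- **(H3)** $J$ is either superlinear, or finite and Lipschitz.
- **(H4)** Either $\operatorname{rank}A=n$, or there are $c,\varepsilon>0$ such that

$$\langle q,u\rangle\ge c\|q\|\,\|u\|\qquad\text{whenever } \|u\|\le\varepsilon \text{ and } q\in\partial J(u). \tag{3.1}$$

Positive definite quadratic penalties satisfy all four. Away from the origin, $J$ may have corners and may take the value $+\infty$.

**THEOREM 3.1.** *Assume (H1)–(H4). For every $P$ and every positive integer $k$ there is a continuous map $M$ such that the method (1.2) is convergent and, for all $a$ and $b$, its iterate $x^k$ is the unique solution of (1.1). If $J$ is superlinear, the method can be chosen reversible.*

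*Proof.* By (H1) and Lemma 2.1, $X$ is well defined and continuous, and $h$ is essentially smooth. Since $K^t$ is injective, (H2) implies that $h$ vanishes only at $0$, and (H3) implies that its domain is $\mathbb R^d$ or bounded. Theorem 2.3 provides a continuous $S$ with $S^k=T$, bijective in the superlinear case. By Lemma 2.2, it remains to show that (2.4) converges uniformly on bounded sets.

If $\operatorname{rank}A=n$, then $K$ is invertible. The partial sums are $K^{-1}(r-T^jr)$, and Lemma 2.1(iii) applies.

Otherwise (3.1) holds. Let $\kappa$ be $c$ times the smallest positive singular value of $K$. Choose $\delta>0$ such that $\|X(r)\|\le\varepsilon$ for $\|r\|\le\delta$. For such an $r$, put $u=X(r)$ and $z=Tr$. By (2.2) and (3.1),

$$\langle z,Ku\rangle\ge\kappa\|z\|\,\|u\|.$$

If $z\neq0$, this gives $\|Ku\|\ge\kappa\|u\|$. If $z=0$, then $0\in\partial J(u)$, so $u=0$ and the same inequality holds. Since $r=z+Ku$,

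$$\|r\|^2-\|z\|^2=2\langle z,Ku\rangle+\|Ku\|^2\ge\kappa\|u\|\big(2\|z\|+\|Ku\|\big)\ge\kappa\|u\|\big(\|z\|+\|r\|\big).$$

Therefore

$$\kappa\|X(r)\|\le\|r\|-\|Tr\|\qquad\text{for }\|r\|\le\delta .$$

On a given bounded set we have $\|T^jr\|\le\delta$ for all $j\ge N$, once $N$ is large. Then

$$\sum_{j\ge N}\|X(T^jr)\|\le\kappa^{-1}\|T^Nr\|,$$

and the right side tends to zero uniformly. ∎

For reversible methods there is a converse. It shows in particular that the existence of a representation does not depend on the truncation index.

**THEOREM 3.2.** *For any penalty $J$ and any $A\ne0$ and $P$, the following are equivalent.*

(a) *For some $k$, a convergent reversible method with continuous $M$ represents $J$ at step $k$.*

(b) *Such a method exists for every $k$.*

(c) *Problem (1.1) always has a unique solution, $h$ is finite and differentiable and vanishes only at $0$, and (2.4) converges uniformly on bounded sets.*

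*If $\operatorname{rank}A=n$, these statements hold if and only if $J$ is essentially strictly convex, differentiable at $0$, and superlinear.*

*Proof.* Assume (a). Uniqueness is part of the definition of representation. By Lemma 2.2, $h$ vanishes only at $0$, the series converges as required, and $T=S^k$ is bijective. The preimage of $z$ under $T$ is $z+\partial h(z)$, so $\partial h(z)$ is a singleton for every $z$. Thus $h$ is finite and differentiable, and (c) holds.

Statement (c) implies (b) by Theorem 2.3 and Lemma 2.2, and (b) clearly implies (a).

Let $\operatorname{rank}A=n$, so that $K$ is invertible and the solution of (1.1) is unique. Then $h$ is finite and differentiable exactly when $J^*$ is, that is, when $J$ is superlinear and essentially strictly convex. Further, $h$ vanishes only at $0$ exactly when $\partial J(0)=\{0\}$. In that case (2.4) converges as in the proof of Theorem 3.1. ∎

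The map $M$ of Theorem 3.1 need not be unique. For smooth nondegenerate penalties there is a distinguished choice.

**THEOREM 3.3.** *Let $J$ be a finite, superlinear $C^\infty$ penalty whose Hessian is positive definite everywhere, and put $H=A^tP^{-1}A$. For each $k$ there is exactly one $C^\infty$ map $M$ on $\mathcal R(A^t)$ such that (1.2) is convergent, represents $J$ at step $k$, and has all eigenvalues of $I-DM(0)H$ real and positive. With $Q=\nabla^2J(0)^{-1}$,*

$$DM(0)=\varphi(QH)\,Q\,\big|_{\mathcal R(A^t)},\qquad \varphi(s)=\frac{1-(1+s)^{-1/k}}{s},\quad \varphi(0)=\frac1k. \tag{3.2}$$

*If $J$ is quadratic, $M$ is linear.*

On $\mathcal R(A^t)$, the matrix (3.2) agrees with the one constructed in [14, (3.4)–(3.5)].

*Proof.* The gradient of $J$ is a diffeomorphism of $\mathbb R^n$, so $J^*$ and $h$ are smooth with positive definite Hessians. Hence $T$ is a smooth diffeomorphism and $X=\nabla J^*\circ K^t\circ T$ is smooth. Lemmas 2.1(iii) and 2.4 apply, with $\Lambda=(I+KQK^t)^{-1}$.

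We show that $V$ is smooth. Take a closed ball $B$ about $0$ on which $\|DT\|\le\lambda<1$. We claim that $\sup_B\|D^N(T^j)\|=O(\lambda^j)$ for each $N\ge0$. This is clear for $N\le1$. If it holds for all orders below $N$, the chain rule applied to $T\circ T^j$ shows that $a_j=\sup_B\|D^N(T^j)\|$ satisfies

$$a_{j+1}\le\lambda a_j+O(\lambda^{2j}).$$

Indeed, each term other than $DT\cdot D^N(T^j)$ contains at least two lower-order derivatives of $T^j$. Thus $a_j/\lambda^j$ is bounded, which proves the claim.

Since $X(0)=0$, the series (2.4) converges on $B$ together with all its derivatives. The identity $V=\sum_{i<j}X\circ T^i+V\circ T^j$ then gives smoothness everywhere and uniform convergence on bounded sets.

By Lemma 2.2, formula (2.5) is now a bijection between smooth $k$th roots of $T$ and smooth convergent methods representing $J$ at step $k$. The matrices $DS(0)=I-KD\mu(0)$ and $I-DM(0)H=I-D\mu(0)K$ have the same eigenvalues apart from $1$. Existence and uniqueness therefore follow from Lemma 2.4.

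Finally, $DX(0)=QK^t\Lambda$, so

$$DV(0)=QK^t\Lambda(I-\Lambda)^{-1}=QK^t(KQK^t)^{-1}.$$

By (2.5),

$$DM(0)K^t=DV(0)(I-\Lambda^{1/k})=QK^t\varphi(KQK^t)=\varphi(QH)QK^t,$$

which is (3.2). If $J$ is quadratic, the maps $T$, $X$, $V$ and $S=\Lambda^{1/k}$ are linear, and so is $M$. ∎

The first example lists standard penalties covered by Theorem 3.1. Examples 2–4 show that none of (H1)–(H4) can be deleted while the other three are kept.

**EXAMPLE 1.** Let

$$J(u)=\sum_{i=1}^N\rho(\|L_iu\|).$$

Here the matrices $L_i$ have no common nonzero null vector, and $\rho$ is strictly convex and $C^1$ on $[0,\infty)$, with $\rho(0)=\rho'(0)=0$. Then (H1) and (H2) hold. So does (H3), since $J$ is Lipschitz if $\rho'$ is bounded and superlinear otherwise. With $t=\max_i\|L_iu\|$ we have

$$\langle\nabla J(u),u\rangle\ge t\rho'(t),\qquad\|\nabla J(u)\|\le c_1\rho'(t),\qquad\|u\|\le c_2t,$$

which gives (3.1). Thus Theorem 3.1 applies for every $A\neq0$.

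This covers $\alpha\sum_i|u_i|^p$ for $\alpha>0$ and $1<p<\infty$, and the log-cosh penalty. It also covers smoothed total variation, $\rho(t)=\sqrt{\epsilon^2+t^2}-\epsilon$ with $\epsilon>0$, under Dirichlet boundary conditions. The hypotheses remain valid if $u$ is constrained to a compact convex neighborhood of $0$.

**EXAMPLE 2.** Let $n=1$ and $A=P=1$. The penalty $|u|+u^2$ violates only (H2). Its function $h$ vanishes on $[-1,1]$, so by Lemma 2.2(ii) no convergent method represents it. The same argument excludes every norm, such as the $\ell^1$ norm, for every $A\ne0$.

Next let $J'(u)$ equal $u$ for $u\le1$, equal $1$ on $[1,2]$, and equal $u-1$ for $u\ge2$. Only (H1) fails. The map $T$ is onto, the point $1$ is the only one with more than one preimage, and $T(1)=\frac12$.

Suppose that $S^k=T$ with $k\ge2$. Then $S$ is onto but not injective, so some $y$ has two preimages under $S$. Because $S$ is onto and $k\ge2$, both $y$ and $Sy$ have at least two preimages under $T$. Hence $y=Sy=1$ and $T(1)=1$, a contradiction. No map $M$, continuous or not, represents this penalty at a step $k\ge2$.

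**EXAMPLE 3.** Let $A=K=(1\ \ 0)$ and $P=1$. Let $J$ be the conjugate of the convex $C^1$ function

$$J^*(q)=(q_2+q_1^2)_+^2+q_1^4+q_2^2 .$$

Then $J$ is a penalty satisfying (H1)–(H3), and $h(z)=2z^4$. For $r\neq0$, the points $z_j=T^jr$ satisfy $z_j=z_{j+1}(1+8z_{j+1}^2)$. Since $z_j\to0$, the product $\prod(1+8z_j^2)$ diverges, and so does $\sum z_j^2$. The second component of $X(z_j)$ is $2z_{j+1}^2$, so (2.4) diverges. By Lemma 2.2(ii), no convergent method represents $J$ at any step.

**EXAMPLE 4.** Superlinear growth and linear growth are each allowed in (H3), but a mixture of the two can fail. Let $A=P=K=I$ in $\mathbb R^2$. Put $\sigma(\xi)=\sin(\pi\log_2\xi)$ for $\xi\ge2^{-1/2}$ and $\sigma(\xi)=-1$ otherwise. Let $\alpha=\sigma^2$ and $\psi(\eta)=(|\eta|-\frac12)_+^3/(1-|\eta|)$. Define

$$h(\xi,\eta)=\tfrac12\xi^2+\tfrac\epsilon2\alpha(\xi)\eta^2+\psi(\eta)\qquad\text{for }|\eta|<1,$$

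and $h=\infty$ elsewhere.

This function is $C^1$ in the strip and tends to infinity at its boundary. For small $\epsilon>0$ and $\xi\ne2^{-1/2}$,

$$h_{\xi\xi}\ge\tfrac12,\qquad h_{\eta\eta}\ge\epsilon\sigma^2,\qquad h_{\xi\eta}^2\le4\epsilon^2\sigma^2\sigma'^2\le\tfrac12\epsilon\sigma^2 .$$

Thus $h$ is convex and essentially smooth, and it vanishes only at $0$. The penalty $J=h^*$ satisfies (H1), (H2) and (H4). We show that $T$ has no continuous $k$th root for $k\ge2$, so that no continuous $M$ represents $J$ at such a step.

The set $W=\bigcap_{j\ge0}T^j(\mathbb R^2)$ consists of the points that remain in the strip under all iterates of

$$T^{-1}(\xi,\eta)=\big(2\xi+\tfrac\epsilon2\alpha'(\xi)\eta^2,\ (1+\epsilon\alpha(\xi))\eta+\psi'(\eta)\big).$$

It contains the $\xi$-axis and, for $j\ge0$, the arcs $I_j=\{2^j\}\times[-\frac12,\frac12]$ and $I_{-j}=T^j(I_0)$.

To see that it contains nothing else, let $(\xi_j,\eta_j)$ be an orbit of $T^{-1}$ that stays in the strip and has $\eta_0\ne0$. Since $|\eta_{j+1}|\ge(1+\epsilon\alpha(\xi_j))|\eta_j|$, we have $\alpha(\xi_j)\to0$. Eventually, therefore, $\xi_j>2^{-1/2}$, and then $\xi_{j+1}\ge\frac32\xi_j$ because $\epsilon$ is small. It follows that $\xi_{j+1}/\xi_j\to2$ and that

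$$\xi_j=2^{j+p}(1+\delta_j),\qquad\delta_j\to0,$$

for some integer $p$. For large $j$ we have $\alpha'(2^{j+p})=0$, and $\alpha''(\xi)=O(\xi^{-2})$. These give $\delta_{j+1}=(1+O(4^{-j}))\delta_j$. Such a sequence tends to zero only if it is eventually zero. From then on $\eta_{j+1}=\eta_j+\psi'(\eta_j)$, and staying in the strip forces $|\eta_j|\le\frac12$. Thus the orbit lies on the arcs.

The arcs $I_j$, $j\in\mathbb Z$, are disjoint and accumulate only at $0$. Each crosses the axis at the single point $p_j=(2^j,0)$. Hence the $p_j$ are precisely the points of $W\setminus\{0\}$ that have no neighborhood in $W$ homeomorphic to an interval.

A continuous $S$ with $S^k=T$ is injective, so it is an embedding by invariance of domain. It fixes $0$ and maps $W=\bigcap_jS^j(\mathbb R^2)$ onto itself. It therefore permutes the $p_j$. Since it commutes with $T$ and $Tp_j=p_{j-1}$, there is an integer $i$ with $Sp_j=p_{j+i}$ for all $j$. Then $ki=-1$, which is impossible for $k\ge2$.

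**EXAMPLE 5.** In the quadratic case $M$ can be taken positive definite. The nonlinear analogue, a monotone $M$, cannot be required in Theorem 3.1.

Let $n=1$, $A=P=1$, $k=3$, and $E=[1,\frac76]$. Let $T$ be continuous with $T(0)=0$, slope $\frac15$ on $E$, and slope $\frac12$ elsewhere. Then $h'=T^{-1}-I$ has slopes $1$ and $4$, so $J=h^*$ satisfies (H1)–(H4).

Suppose that a continuous nondecreasing $M$ represents $J$ at step $3$. Then $S=I-M$ satisfies $S^3=T$, so it is an increasing bijection fixing $0$, and it is nonexpansive. For $r\ge0$,

$$\tfrac12r\le r-Tr=M(r)+M(Sr)+M(S^2r)\le3M(r).$$

Hence $Sr\le\frac56r$ for $r\ge0$, and both $S(E)$ and $S^{-1}(E)$ are disjoint from $E$. The lengths $\ell_j$ of the intervals $S^j(E)$ are nonincreasing, so

$$\ell_3\ge\ell_4=\tfrac12\ell_1\ge\tfrac12\ell_2=\tfrac14\ell_{-1}\ge\tfrac14\ell_0 .$$

This contradicts $\ell_3=\frac15\ell_0$.
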